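# Common Multipliers and the Index of the Lagrangian in $C^{0,1}$ Constrained Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study weakly efficient points of finite-dimensional vector problems with locally Lipschitz data. The closed convex ordering cone has nonempty interior and is not the whole space. The closed convex constraint cone is arbitrary, so nonsmooth equality constraints are allowed. The multipliers in Dini type conditions are known to depend on the direction, and we find what replaces a common multiplier. Say that a multiplier has index $j$ if the cone of Dini descent directions of its Lagrangian has nonzero reduced homology in degree $j-1$. Then, with no constraint qualification, for some $j\ge0$ the multipliers of index $j$ form a set of dimension at least $j$. Moreover, one continuum in the closure of the multipliers having an index serves all directions. The bound is sharp. For these problems the rule strictly strengthens the Clarke and Michel–Penot rules, and it has a second-order form for $C^{1,1}$ data.

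We also determine when a Borel first-order necessary condition can reject every point whose non-optimality persists under perturbations with small Dini derivative. With $n$ variables and $q$ equality constraints, this is possible if and only if $q\le1$, or $q$ is even, or $n\le 2q-2$.

Key words: Vector optimization, Nonsmooth optimization, Dini derivatives, Lagrange multipliers, Equality constraints, Morse index.

Math. Subject Classification: 90C29, 90C46, 49J52, 55S36, 03E15.

## 1 Introduction

The problem studied below is

$$f(x)\to\min\nolimits_C,\qquad g(x)\in-K, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R^m$, $g:\mathbb R^n\to\mathbb R^p$ and closed convex cones $C\subset\mathbb R^m$, $K\subset\mathbb R^p$. We always assume $\operatorname{int}C\ne\emptyset$ and $C\ne\mathbb R^m$. The codimension $q$ of the linear span of $K$ is the number of equality constraints.

For $C^{0,1}$ (locally Lipschitz) data, Ginchev, Guerraggio, Rocca [10] showed that at a weakly efficient point each value of the Dini derivative in each direction has its own pair of multipliers. They ask whether one pair can serve all directions. They also name equality constraints as a further task, and their necessary condition is automatically fulfilled when $q>0$. Their Examples 2 and 5 show that a common pair need not exist and that no Lagrangian need have a minimum. In both examples, however, some Lagrangian has a strict *maximum*.

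Our main result, Theorem 1 in Section 3, shows that this reflects a general law. We attach an index to a multiplier through the homology of the descent set of its Lagrangian. Index zero means that there is no descent direction. At every weakly efficient point,

*for some $j$, the multipliers of index $j$ fill a set of dimension at least $j$.*

Thus a Lagrangian without descent directions can be missing only if there is a whole family of Lagrangians with a topological saddle or a maximum. The theorem needs only continuous data and a convergent-type family of variations, which may be of any order. Section 4 derives its Dini forms for $C^{0,1}$ and $C^{1,1}$ problems. In particular, a unique normalized Clarke multiplier is common to all directions.

Section 5 asks how far any first-order rule for $C^{0,1}$ problems can go. A reasonable goal is to reject all points that remain non-optimal after every perturbation with small Dini derivative. Theorem 4 shows that no Borel condition achieves this when $q\ge3$ is odd and $n\ge2q-1$, and that one does in all other cases.

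Dini conditions with $C^1$ equality constraints are given in Ginchev, Guerraggio, Rocca [12], and second-order Dini conditions for cones with interior in [11]; see also Bachir, Lyu [4]. Rules with a single multiplier are due to Halkin [13] for data differentiable at the point, to Clarke [8], and to Ioffe [14] for the subdifferential of Michel, Penot [18]. For problem (1), which has no abstract set constraint, they follow from our results. The nonconvex rules of Mordukhovich [19] and Treiman [22] are of a different kind, and we do not claim to imply them. For twice differentiable data, the existence of a multiplier whose Hessian has bounded index goes back to Milyutin; see Arutyunov [3] and Agrachev, Sarychev [2]. Our proof adapts the Leray spectral sequence over the set of multipliers, which Agrachev, Lerario [1] use for quadratic maps. The count of dimensions follows an idea of Sklyarenko [21]. Homological criticality of a single nonsmooth function is studied in Vichery [24].

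The link between robust solvability and the extension of maps into spheres is classical, and we use it as in Franek, Krčál [9]. For finite complexes, parity governs the *decidability* of the extension problem, by Čadek et al. [7] and Vokřínek [23]. We borrow from [7] the coding of quadratic equations by Whitehead products. Descriptive questions on maps of noncompact spaces are treated in Bergfalk, Lupini, Panagiotopoulos [5]. In Section 5 the complexes are infinite, with one layer for each scale, and the obstruction is stronger than undecidability.

## 2 Concepts of optimality and critical multipliers

We place the feasible point under study at $x^0=0$ and put

$$z^0=g(0),\qquad \Phi(x)=(f(x)-f(0),\,g(x)-z^0),\qquad Q=C\times K .$$

The origin is a *$w$-minimizer* (weakly efficient point) if no feasible $x$ near $0$ satisfies $f(x)-f(0)\in-\operatorname{int}C$. With $Q'$ the positive polar cone of $Q$, let

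$$\Gamma_0=\{\lambda=(\xi,\eta)\in Q'\mid\|\lambda\|=1\},\qquad \Gamma=\{\lambda\in\Gamma_0\mid\langle\eta,z^0\rangle=0\}.$$

The elements of $\Gamma$ are called multipliers, and $L_\lambda=\langle\lambda,\Phi\rangle$ is the Lagrangian. The Dini derivative $\Phi'_u$ is the set of cluster points of $\Phi(tu)/t$ as $t\to+0$.

**Definition 1** *A variation consists of numbers $\varepsilon_k\to+0$, continuous maps $\gamma_k:\mathbb R^s\to\mathbb R^n$ tending to $0$ uniformly on bounded sets, and maps $\Psi_k:\mathbb R^s\to\mathbb R^{m+p}$ that are uniformly bounded and equicontinuous on bounded sets. It is required that on each bounded set, for all large $k$,*

$$(0,z^0)+\Phi(\gamma_k(u))\in\varepsilon_k\Psi_k(u)-Q. \tag{2}$$

*For $\lambda\in\Gamma_0$ we put*

$$\ell(\lambda,u)=\limsup_k\,\langle\lambda,\Psi_k(u)\rangle,\qquad D_\lambda=\{u\in\mathbb R^s\mid \ell(\lambda,u)<0\}.$$

By equicontinuity, $\ell$ is continuous and $\sup_{l\ge k}\langle\lambda,\Psi_l(u)\rangle\to\ell(\lambda,u)$ uniformly on compact sets.

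The basic example, for $C^{0,1}$ data and any sequence $t_k\to+0$, is

$$\varepsilon_k=t_k,\qquad\gamma_k(u)=t_ku,\qquad\Psi_k(u)=\Phi(t_ku)/t_k. \tag{3}$$

For $t_k=1/k$ the Lipschitz property gives $\ell(\lambda,u)=\max\{\langle\lambda,y\rangle\mid y\in\Phi'_u\}$. Then $D_\lambda$ is the cone of Dini descent directions of $L_\lambda$.

Fix any field $\mathbb F$. We write $\tilde H_*$ for reduced singular homology with coefficients in $\mathbb F$. By convention $\tilde H_{-1}(D)\neq0$ exactly when $D=\emptyset$.

**Definition 2** *A multiplier $\lambda\in\Gamma$ is critical of index $j\ge0$ for the given variation if $\tilde H_{j-1}(D_\lambda)\ne0$. The set of these multipliers is denoted by $\Lambda_j$.*

Index $0$ means that $D_\lambda$ is empty, and index $1$ that it is disconnected. A multiplier may have several indices. If $\ell(\lambda,\cdot)$ is a quadratic form, its only index is the number of negative eigenvalues.

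**Lemma 1** *Suppose that a vector $v$ satisfies $D_\lambda+tv\subset D_\lambda$ for all $t\ge0$, and that every compact subset of $\mathbb R^s$ is carried into $D_\lambda$ by one of these translations. Then $\lambda$ is not critical. This applies if $\ell(\lambda,u+tv)\le\ell(\lambda,u)-ct$ for some $c>0$ and all $u$ and $t\ge0$.*

**Proof** The set $D_\lambda$ is nonempty. A cycle in it can be translated inside $D_\lambda$ until the convex hull of its support lies in $D_\lambda$. There it bounds. □

We use sheaf cohomology with compact supports, $H^*_c$, on locally compact separable metric spaces. Coefficients are in $\mathbb F$ unless shown. The following facts are standard, see Bredon [6] and Iversen [15].

* **(H1)** For closed $Z\subset\mathbb R^s$ we have $H_c^{s-j}(Z)\cong\tilde H_{j-1}(\mathbb R^s\setminus Z)$ for $0\le j\le s$, and $H^b_c(Z)=0$ for $b>s$.
* **(H2)** For a family of closed sets directed downwards, $H_c^*(\bigcap Z_i)=\varinjlim H_c^*(Z_i)$.
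* **(H3)** A continuous map $Z\to M$ has a spectral sequence $H^a_c(M;\mathcal H^b)\Rightarrow H_c^{a+b}(Z)$. The stalk of $\mathcal H^b$ at a point is $H^b_c$ of the fibre over that point.
* **(H4)** If $H^j_c(Y)\neq0$, then the covering dimension of $Y$ is at least $j$.

**Lemma 2** *Let $\mathcal H$ be a sheaf of $\mathbb F$-vector spaces on a compact metric space $M$, with $H^j(M;\mathcal H)\ne0$. Then $\{\lambda\in M\mid\mathcal H_\lambda\neq0\}$ has dimension at least $j$.*

**Proof** On a compact space, cohomology commutes with directed unions of sheaves. Hence $H^j\ne0$ for a subsheaf generated by finitely many local sections. Adding these sections one at a time and using the long exact sequences, we find a subquotient of $\mathcal H$ with $H^j\ne0$ that is generated by one section over an open set $U$.

The points where this section is nonzero form a closed subset $Y$ of $U$. The subquotient is the constant sheaf on $Y$ extended by zero. So $H_c^j(Y)\ne0$, while $\mathcal H_\lambda\neq0$ on $Y$. Apply (H4). □

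## 3 The multiplier rule

Given a variation, consider the closed set

$$Z=\{(\lambda,u)\in\Gamma\times\mathbb R^s\mid\ell(\lambda,u)\ge0\}.$$

Let $Z_M$ be its part over $M\subset\Gamma$. The projection $\pi:\Gamma_0\times\mathbb R^s\to\mathbb R^s$ is proper. Let $\vartheta$ be a generator of $H^s_c(\mathbb R^s)$.

**Lemma 3** *If $f,g$ are continuous and $0$ is a $w$-minimizer, then $\pi^*\vartheta\ne0$ in $H^s_c(Z)$.*

**Proof** The set $Z$ is the intersection of the decreasing closed sets $Z^i\subset\Gamma_0\times\mathbb R^s$, $i\ge1$, defined by

$$\|u\|\ge i\qquad\text{or}\qquad\min\{\ell(\lambda,u),\langle\eta,z^0\rangle\}\ge-1/i .$$

By (H2) it suffices to find, for each $i$, a continuous section $\mathbb R^s\to Z^i$ of $\pi$. Such a section is proper and pulls $\pi^*\vartheta$ back to $\vartheta$.

Fix $e_0\in\operatorname{int}C$ and put

$$y_k(u)=(0,z^0)+\Phi(\gamma_k(u))+k^{-1}\varepsilon_k(e_0,0).$$

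For large $k$ and $\|u\|\le i$, weak efficiency gives $y_k(u)\notin-Q$. Hence the metric projection of $y_k(u)$ onto $Q'$ is nonzero. Its normalization $\lambda_k(u)=(\xi_k(u),\eta_k(u))\in\Gamma_0$ is continuous in $u$, and $\langle\lambda_k(u),y_k(u)\rangle>0$.

Since $y_k\to(0,z^0)$ uniformly on the ball, we have $\langle\eta_k(u),z^0\rangle\ge-1/i$ there for large $k$. From (2) we get

$$\langle\lambda_k(u),\Psi_k(u)\rangle\ge-\|e_0\|/k .$$

By the uniform convergence noted after Definition 1, $\ell(\lambda_k(u),u)\ge-1/i$ on the ball for large $k$. Fix such a $k$ and extend $\lambda_k$ to $\mathbb R^s$ by radial retraction onto the ball. Its graph lies in $Z^i$. □

We come to the main result.

**Theorem 1 (Multiplier rule)** *Let $f,g$ be continuous, let $0$ be a $w$-minimizer of (1), and let a variation be given. Then there is a nonempty compact connected set $\Lambda^*\subset\operatorname{cl}\bigcup_j\Lambda_j$ such that:*

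*(a) for every $u\in\mathbb R^s$ some $\lambda\in\Lambda^*$ satisfies $\ell(\lambda,u)\ge0$;*

*(b) for some $j\ge0$ we have $\dim(\Lambda^*\cap\Lambda_j)\ge j$.*

*In particular there is a critical multiplier of index at most $m+p-1$.*

**Proof** $1^0$. Put $\Lambda=\operatorname{cl}\bigcup_j\Lambda_j$. The fibre of $Z$ over $\lambda$ is $\mathbb R^s\setminus D_\lambda$. By (H1),

$$H_c^{s-j}(Z_{\{\lambda\}})\ne0\iff\lambda\in\Lambda_j. \tag{4}$$

So all fibres over the open set $\Gamma\setminus\Lambda$ have zero cohomology, and (H3) gives $H^*_c(Z_{\Gamma\setminus\Lambda})=0$. The exact sequence of the pair shows that $H^s_c(Z)\to H^s_c(Z_\Lambda)$ is an isomorphism. By Lemma 3, $\pi^*\vartheta$ is nonzero on $Z_\Lambda$.

$2^0$. By (H2) and Zorn's lemma there is a minimal compact set $\Lambda^*\subset\Lambda$ such that $\pi^*\vartheta$ is nonzero on $Z_{\Lambda^*}$. It is nonempty. It is connected, because a splitting into two closed parts would split the cohomology into a direct sum, and the class would survive on one part.

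If the closed set $\pi(Z_{\Lambda^*})$ were not all of $\mathbb R^s$, its group $H^s_c$ would vanish by (H1). The class $\pi^*\vartheta$ would then vanish on $Z_{\Lambda^*}$. This proves (a).

$3^0$. Apply (H3) to $Z_{\Lambda^*}\to\Lambda^*$. Since $H^s_c(Z_{\Lambda^*})\neq0$, there is $j$ with $H^j(\Lambda^*;\mathcal H^{s-j})\ne0$. By (4), the nonzero stalks of $\mathcal H^{s-j}$ lie exactly over $\Lambda^*\cap\Lambda_j$. Lemma 2 gives (b). Finally, $\dim\Gamma\le m+p-1$. □

## 4 Dini conditions for $C^{0,1}$ and $C^{1,1}$ problems

For a locally Lipschitz function $L$, the Michel–Penot derivative at $0$ is

$$L^\diamond(v)=\sup_u\limsup_{t\to+0}\frac{L(tu+tv)-L(tu)}t .$$

It is the support function of the subdifferential $\partial^\diamond L(0)$, which is contained in that of Clarke. Put

$$\Lambda^\diamond=\{\lambda\in\Gamma\mid0\in\partial^\diamond L_\lambda(0)\}.$$

**Theorem 2 (First-order conditions)** *Let $f,g$ be $C^{0,1}$ and let $0$ be a $w$-minimizer of (1). For every sequence $t_k\to+0$, the conclusions of Theorem 1 hold with*

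$$\ell(\lambda,u)=\limsup_k L_\lambda(t_ku)/t_k,$$

*and $\operatorname{cl}\bigcup_j\Lambda_j\subset\Lambda^\diamond$. In particular they hold for the cones of Dini descent directions.*

**Proof** Use the variation (3). The set $\Lambda^\diamond$ is closed, since $L_\lambda^\diamond(v)$ is Lipschitz in $\lambda$. If $\lambda\in\Gamma\setminus\Lambda^\diamond$, then $L^\diamond_\lambda(v)<0$ for some $v$, and

$$\ell(\lambda,u+tv)\le\ell(\lambda,u)+tL_\lambda^\diamond(v)\qquad(t\ge0).$$

By Lemma 1, $\lambda$ is not critical. □

Call $\lambda\in\Gamma$ a *common multiplier* if $\langle\lambda,y\rangle\ge0$ for all $u$ and all $y\in\Phi'_u$. This is the property considered in [10, Remark 1].

**Corollary 1** *Let $f,g$ be $C^{0,1}$ and let $0$ be a $w$-minimizer of (1).*

*(a) For all $u$ and $y\in\Phi'_u$ there is $\lambda\in\Lambda^\diamond$ with $\langle\lambda,y\rangle\ge0$.*

*(b) If $\Lambda^\diamond$ has only one element, it is a common multiplier. This is so if the Clarke multiplier in $\Gamma$ is unique.*

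*(c) Let $\Phi$ be directionally differentiable at $0$. Then either there is a common multiplier, or for some $j\ge1$ the multipliers of index $j$ form a set of dimension at least $j$.*

**Proof** For (a), choose $t_k$ with $\Phi(t_ku)/t_k\to y$ and use Theorem 1(a). Statement (b) follows. In (c), the set $\Lambda_0$ consists exactly of the common multipliers. □

Suppose that $\Phi$ is merely continuous, and Fréchet differentiable at $0$. Then (3) is still a variation, and each $D_\lambda$ is empty or a half-space. Only index $0$ can occur, so Theorem 1 gives Halkin's rule.

The next example shows that the bounds in Theorem 1 are attained.

**Example 1** *Let $a_0,\dots,a_j$ be unit vectors at the vertices of a regular simplex centred at $0\in\mathbb R^j$, $j\geq1$, and let $0<\delta<1/j$. Consider the unconstrained problem with $C=\mathbb R^{j+1}_+$ and*

$$f_i(x)=\langle a_i,x\rangle-\delta\|x\|.$$

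*Then $0$ is a $w$-minimizer. All critical multipliers have index $j=m-1$ only, and they form a set of dimension $j$.*

Indeed, $\max_if_i(x)\ge(1/j-\delta)\|x\|$. We have $\ell(\xi,u)=\langle a,u\rangle-b\|u\|$, where $a=\sum\xi_ia_i$ and $b=\delta\sum\xi_i$. If $\|a\|<b$, then $D_\xi=\mathbb R^j\setminus\{0\}$. Otherwise the complement of $D_\xi$ is a closed convex cone containing $a$ but not $-a$, and Lemma 1 applies with $v=-a$.

The critical multipliers here serve no nonzero direction, so the closure in Theorem 1 is needed. For $j=1$ and $\delta=1/3$ we obtain, up to a factor, Example 2 of [10].

**Example 2** *Let $n=2$, $C=\mathbb R_+$, $K=\{0\}\subset\mathbb R$, $f(x)=x_1$ and*

$$g(x)=\max(x_2-|x_1|,0)+\min(x_2+|x_1|,0).$$

*The origin satisfies the necessary condition of [10] and the Clarke, Michel–Penot and Mordukhovich rules. It is rejected by Theorem 2.*

The first condition holds because $q>0$. The three rules hold with $(\xi,\eta)=(0,1)$, because $g$ vanishes on an open cone. On the other hand, $g$ is nondecreasing in $x_2$ and tends to $\pm\infty$ with $x_2$, locally uniformly in $x_1$. So Lemma 1 applies with $v=(0,-\eta)$ if $\eta\neq0$, and with $v=(-1,0)$ if $\eta=0$. No multiplier is critical.

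Another choice of variation gives a rule of second order.

**Theorem 3 (Second-order conditions)** *Let $f,g$ be $C^{1,1}$ and let $0$ be a $w$-minimizer of (1). Let $V$ be a closed convex cone with $\Phi'(0)V\subset-Q$. If $K$ is polyhedral, it suffices that $\Phi'(0)V\subset-(C\times(K+\mathbb Rz^0))$. Then for some $j\geq0$ the multipliers $\lambda\in\Gamma$ satisfying*

$$\nabla L_\lambda(0)=0,\qquad\tilde H_{j-1}\Big(\big\{u\in V\;\big|\;\limsup_{t\to+0}t^{-2}L_\lambda(tu)<0\big\}\Big)\ne0$$

*form a set of dimension at least $j$.*

**Proof** Let $P$ be the metric projection onto $V$, and put $R(x)=\Phi(x)-\Phi'(0)x$. Near $0$,

$$\|R(x)-R(x')\|\le c\max(\|x\|,\|x'\|)\,\|x-x'\|. \tag{5}$$

For $(u,w)\in\mathbb R^{2n}$ put

$$\varepsilon_k=k^{-2},\qquad\gamma_k=k^{-1}Pu+k^{-2}w,\qquad\Psi_k=\Phi'(0)w+k^2R(\gamma_k).$$

The maps $\Psi_k$ are bounded and equicontinuous on bounded sets by (5). Inclusion (2) reduces to $(0,z^0)+k^{-1}\Phi'(0)Pu\in-Q$. This holds for large $k$ under either assumption. In the polyhedral case we use that $-K$ coincides near $z^0$ with its translated tangent cone.

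Again by (5),

$$\ell(\lambda,(u,w))=\langle\nabla L_\lambda(0),w\rangle+\limsup_{t\to+0}t^{-2}\langle\lambda,R(tPu)\rangle .$$

If $\nabla L_\lambda(0)\ne0$, then $\lambda$ is not critical by Lemma 1. Otherwise $D_\lambda$ deforms onto the set in the statement by moving $(u,w)$ linearly to $(Pu,0)$. Apply Theorem 1(b). □

Take $C^2$ data and $V=\ker\Phi'(0)$. Then for some $j$, the Fritz John multipliers whose Hessian has exactly $j$ negative eigenvalues on $V$ form a set of dimension at least $j$. In particular $j$ is less than the corank of $\Phi'(0)$, which is the classical index bound. Example 5 of [10] is the case $j=1$ of Theorem 3.

## 5 Stable non-optimality and the related extension problem

The conclusion of Theorem 2 is unchanged when a term $o(\|x\|)$ is added to $\Phi$. We now ask how much any condition of this kind can detect.

Fix $n$, $C$, $K$ and $z^0\in-K$, and identify the problem with $\Phi$ through $(f,g)=(0,z^0)+\Phi$. Let $\mathcal P$ be the set of $1$-Lipschitz maps $\Phi$ with $\Phi(0)=0$. It is compact and metrizable under locally uniform convergence. Put

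$$\|\Theta\|_0=\limsup_{x\to0}\|\Theta(x)\|/\|x\|.$$

For locally Lipschitz $\Theta$ vanishing at $0$, this is the largest norm of a Dini derivative in a unit direction. Call a $C^{0,1}$ map $\tilde\Phi$ with $\tilde\Phi(0)=0$ *optimal* if $0$ is a $w$-minimizer for it.

**Definition 3** *A first-order necessary condition is a set $\mathcal N\subset\mathcal P$ that contains every $\Phi\in\mathcal P$ with $\|\tilde\Phi-\Phi\|_0=0$ for some optimal $\tilde\Phi$. The problem $\Phi$ is stably non-optimal if $\|\tilde\Phi-\Phi\|_0$ is bounded away from zero over all optimal $\tilde\Phi$. The problems in $\mathcal P$ that are not stably non-optimal form the set $\mathcal S$.*

Every necessary condition for $C^{0,1}$ problems that depends only on the Dini derivative is first-order in this sense, and so is $\mathcal S$. A condition obtained from the values of $\Phi$ by countably many limits, suprema and logical operations is a Borel set.

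Let $\mathbf L$ be the linear span of $Q$. Write $\Phi=(F,h)$, with $F$ taking values in $\mathbf L$ and $h$ in $\mathbf L^\perp\cong\mathbb R^q$. Put $d=q-1$ and

$$\varphi(x)=\max\{\langle\mu,F(x)\rangle\mid\mu\in\Gamma\cap\mathbf L\}.$$

Choose $e\in\operatorname{ri}Q$ with $\langle\mu,e\rangle\ge1$ on $\Gamma\cap\mathbf L$. For $\rho(x)=\varepsilon\|x\|$ or $\rho(x)=\|x\|^2$, put

$$X_\rho=\{x\ne0\mid\varphi(x)\le-\rho(x)\},\qquad A_\rho=\{x\in X_\rho\mid\|h(x)\|\ge\rho(x)\}.$$

We introduce the property

$\mathbb E(\rho)$: *inside some closed ball centred at $0$, the map $h/\|h\|$ extends from $A_\rho$ to a continuous map $X_\rho\to S^d$.*

For $q=0$ this means that $X_\rho$ misses the ball. When $\rho=\varepsilon\|x\|$ we write $X_\varepsilon$, $A_\varepsilon$ and $\mathbb E(\varepsilon)$. By Borsuk's homotopy extension theorem, extendability from a closed subset of a metric space into a sphere depends only on the homotopy class of the map. For the other homotopy theory used below, see Whitehead [25].

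**Lemma 4** *We have $\Phi\in\mathcal S$ if and only if $\mathbb E(\varepsilon)$ holds for all $\varepsilon>0$. If $\mathbb E(\|x\|^2)$ holds, then $\Phi$ belongs to every first-order necessary condition.*

**Proof** $1^0$. Let $\tilde\Phi=(\tilde F,\tilde h)$ be optimal with $\|\tilde\Phi-\Phi\|_0<\varepsilon/2$. We claim that $(0,z^0)+\tilde F(x)\in-\operatorname{ri}Q$ for all small $x\in X_\varepsilon$.

Otherwise there are $x_k\to0$ in $X_\varepsilon$ and $\mu_k\to\mu$ in $\Gamma_0\cap\mathbf L$ with $\langle\mu_k,(0,z^0)+\tilde F(x_k)\rangle\ge0$. Then $\mu\in\Gamma$, and for large $k$

$$0\le\langle\mu_k,\tilde F(x_k)\rangle\le\varphi(x_k)+(\varepsilon/2+\|\mu_k-\mu\|)\|x_k\|<0,$$

which is absurd.

The claim and optimality show that $\tilde h$ has no zeros on $X_\varepsilon$ near $0$. On $A_\varepsilon$ near $0$ we have $\|\tilde h-h\|<\|h\|$, so the normalizations of $h$ and $\tilde h$ are homotopic there. Thus $\mathbb E(\varepsilon)$ holds.

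$2^0$. Let $\zeta$ be an extension as in $\mathbb E(\rho)$. Cover its domain by countably many open balls $B_i$, centred at points $x_i$ of the domain, such that $0\notin\operatorname{cl}B_i$ and $\langle\zeta(x),\zeta(x_i)\rangle>0$ for all $x\in B_i$ in the domain. For sufficiently small $c_i>0$, the map

$$w(x)=\sum_ic_i\operatorname{dist}(x,\mathbb R^n\setminus B_i)\,\zeta(x_i)$$

is Lipschitz and satisfies $\|w(x)\|\le\|x\|^2$. Also $\langle w,\zeta\rangle>0$ on the domain. Put

$$\tilde F=F+\rho e,\qquad\tilde h=(1-\rho/\|h\|)_+\,h+w,$$

where the first term of $\tilde h$ is $0$ when $h=0$. These maps are $C^{0,1}$, and

$$\|\tilde\Phi-\Phi\|\le(\|e\|+1)\rho+\|x\|^2 .$$

Suppose that $(0,z^0)+\tilde\Phi(x)\in-Q$ for a small $x\ne0$. Then $\tilde h(x)=0$, and $\langle\mu,\tilde F(x)\rangle\le0$ on $\Gamma\cap\mathbf L$. The latter gives $x\in X_\rho$. But $\langle\tilde h,\zeta\rangle>0$ on $X_\rho$ near $0$, a contradiction. Hence $\tilde\Phi$ is optimal, and both assertions follow. □

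The next lemma exploits the fact that at a fixed $\varepsilon$ each scale carries only a bounded amount of topology.

**Lemma 5** *Let a cell complex $W$ be the union of finite subcomplexes $W_0,W_1,\dots$ with $W_k\cap W_l=\emptyset$ for $|k-l|>1$. Suppose that each $Y_k=W_{k-1}\cap W_k$ has at most $w$ cells. Let subcomplexes $A\subset X\subset W$ and a continuous map $\theta:A\to S^d$ depend on a parameter in a Polish space. Assume that their restriction to each $W_k$ takes countably many values, each on a Borel set.*

*If $d=0$ or $d$ is odd, then the parameters for which $\theta$ extends over $X$ form a Borel set.*

**Proof** $1^0$. Put $Y_0=\emptyset$. Let $\Sigma_k$ be the countable set of homotopy classes, relative to $A$, of extensions of $\theta$ over $X\cap Y_k$. Write $s\to s'$ if one extension over $X\cap W_k$ restricts to $s\in\Sigma_k$ and to $s'\in\Sigma_{k+1}$. By homotopy extension, $\theta$ extends over $X$ if and only if there is an infinite chain $s_0\to s_1\to\cdots$.

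Define decreasing sets by $\Sigma_k^0=\Sigma_k$ and

$$\Sigma_k^{\alpha+1}=\{s\in\Sigma_k\mid s\to s'\text{ for some }s'\in\Sigma_{k+1}^\alpha\},$$

taking intersections at limit ordinals. For each countable $\alpha$, induction shows that $s\in\Sigma_k^\alpha$ is a Borel condition on the parameter. If $\Sigma_k^{\beta+1}=\Sigma_k^\beta$ for all $k$, then an infinite chain exists exactly when $\Sigma^\beta_0\ne\emptyset$.

It therefore suffices to find one countable $\beta$ that works for all parameters. For $d=0$ the sets $\Sigma_k$ are finite, and $\beta=\omega$ works. From now on $d$ is odd.

$2^0$. On $S^d$ define $a*b=2\langle a,b\rangle a-b$. Then $a*a=a$ and $a*(a*b)=b$. The degree of this map in $b$ is $(-1)^d=-1$. Its degree on the diagonal is $1$, so its degree in $a$ is $2$. Applied pointwise, $*$ gives an operation on $\Sigma_k$ that is compatible with the arrows. Hence each $\Sigma_k^\alpha$ is closed under $*$.

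If $\Sigma_k\neq\emptyset$, fix one of its elements. Let $c(s)$ be the primary difference of $s$ from this element, in the group $H^d(X\cap Y_k,A\cap Y_k;\mathbb Z)$ modulo torsion. This group is a lattice of rank at most $w$. Naturality of the primary difference gives

$$c(s*s')=2c(s)-c(s').$$

The groups $\pi_i(S^d)$ are finite for $i>d$ (Serre [20]). So obstruction theory shows that $c$ is finite-to-one. For $M\subset\Sigma_k$, let $\operatorname{rk}M$ be the dimension of the affine hull of $c(M)$, with $\operatorname{rk}\emptyset=-1$.

$3^0$. Let $M_0\supset M_1\supset\cdots$ be subsets of $\Sigma_k$ closed under $*$, and suppose that $M=\bigcap M_i$ has the same rank as $M_0$. We show that the sequence is eventually constant. We may assume $M\ne\emptyset$.

The permutations $s\mapsto a*(b*s)$, with $a,b\in M$, generate a group that preserves every $M_i$. They translate $c$ by $2(c(a)-c(b))$. These vectors generate a lattice of rank $\operatorname{rk}M_0$, which has finitely many orbits on $c(M_0)$. Since $c$ is finite-to-one, the group has finitely many orbits on $M_0$. Each $M_i$ is a union of orbits, and the assertion follows.

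$4^0$. Call $(k,i)$ *settled* if the sequence $\Sigma_k^{\omega i+l}$, $l=0,1,\dots$, is eventually constant. If $(k+1,i)$ is settled, so is $(k,i)$. If for some $i$ all pairs $(k,i)$ are settled, then $\beta=\omega(i+1)$ works, and so does every larger ordinal.

Suppose this happens for no $i\le w+1$. Then there is one large $k$ such that $(k,i)$ is unsettled for all $i\le w+1$. By $3^0$, the rank of $\Sigma_k^{\omega i}$ drops $w+2$ times, starting from at most $w$. This is impossible. Hence $\beta=\omega(w+2)$ always works. □

For the opposite direction we use trees, that is, sets of finite sequences of natural numbers closed under taking initial segments. Trees form a compact metrizable space. The trees with an infinite branch form an analytic set that is not coanalytic, hence not Borel (Kechris [16, 27.1]). Put

$$G_N=\{v\in\mathbb Z^{4N}\mid v_{4i-3}v_{4i-2}+v_{4i-1}v_{4i}=0,\ i=1,\dots,N\}.$$

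**Lemma 6** *There are a number $N$, two finite systems $E_0,E_1$ of linear equations with integer coefficients in $(v,v')\in\mathbb Z^{4N}\times\mathbb Z^{4N}$, and a continuous map $T\mapsto a(T)=(a_k)\in\{0,1\}^{\mathbb N}$ on trees, with the following property. The tree $T$ has an infinite branch if and only if*

$$\text{there are }k_0\text{ and }v^k\in G_N\ (k\ge k_0)\text{ such that each }(v^k,v^{k+1})\text{ solves }E_{a_k}. \tag{6}$$

**Proof** List the finite sequences recursively as $\nu_1,\nu_2,\dots$. Fix a sequence $(j_l)$ in which every positive integer occurs infinitely often. Let $a(T)$ be a concatenation of blocks. The $l$-th block consists of $j_l$ zeros followed by $1$ if $\nu_{j_l}\notin T$, and of the single symbol $1$ otherwise.

Consider states $(c,\nu)$, where $c\ge0$ is a counter and $\nu$ is a finite sequence. Allow the following moves.

* On reading $0$, pass to $(c+1,\nu)$.
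* On reading $1$, pass to $(0,\nu')$, where $\nu'$ is any extension of $\nu$ by one term. This move is forbidden if $c\ge1$ and $\nu_c$ is an initial segment of $\nu$.

A branch of $T$ gives an infinite run on $a(T)$. Conversely, take an infinite run that starts at any time in any state. Its sequences $\nu$ increase to an infinite sequence, and its counter is correct after the first $1$. Every $\nu_j\notin T$ is tested infinitely often, so it is not an initial segment of the limit. The limit is therefore a branch.

Code the states recursively by integers. The two transition relations are recursive. By the Davis–Putnam–Robinson–Matiyasevich theorem [17], each is a projection of the integer solution set of a polynomial equation. With auxiliary variables, this equation becomes a system of linear equations and equations $z=xy$.

Make each variable the first entry of its own quadruple in $G_N$; this imposes no restriction on it. Express $z=xy$ by setting a further quadruple equal to $(x,y,z,-1)$. Let $v_1$ and $v'_1$ be the old and the new state. This gives $E_0$ and $E_1$. □

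**Theorem 4** *(a) If $q\le1$, or $q$ is even, or $n\le2q-2$, then $\mathcal S$ is Borel. Thus a Borel first-order necessary condition rejects exactly the stably non-optimal problems.*

*(b) If $q\ge3$ is odd and $n\ge2q-1$, then every Borel first-order necessary condition, and even every coanalytic one, is satisfied by some stably non-optimal problem.*

**Proof of (a)** For $q=0$, the property $\mathbb E(\varepsilon)$ is clearly Borel. Let $q\ge1$.

$1^0$. Fix $\varepsilon>0$. Take a triangulation of $\mathbb R^n\setminus\{0\}$ that is invariant under $x\mapsto x/2$ and in which the boundaries of the cubes $[-2^{-k},2^{-k}]^n$ are subcomplexes. Subdivide it until every simplex $\sigma$ has diameter at most $\delta\operatorname{dist}(0,\sigma)$.

Let $X$ and $A$ be the unions of the simplices contained in $X_\varepsilon$ and $A_\varepsilon$. At each vertex $v$, replace $h(v)$ by the first rational vector, in a fixed list, within $\delta\|v\|$ of it. Interpolate affinely and normalize to get $\theta$ on $A$.

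Since $\varphi$ and $h$ are $1$-Lipschitz, there is a $\delta$ depending only on $\varepsilon$ for which

$$X_{2\varepsilon}\subset X\subset X_\varepsilon,\qquad A_{2\varepsilon}\subset A\subset A_\varepsilon,$$

and $\theta:A\to S^d$ is well defined and homotopic to $h/\|h\|$. Extendability of $\theta$ over $X$ inside one of the cubes then follows from $\mathbb E(\varepsilon)$ and implies $\mathbb E(2\varepsilon)$.

By Lemma 4, it suffices to show that this extendability is Borel for a fixed $\varepsilon$ and a fixed cube. Restrict $X$ and $A$ to that cube. The shells between consecutive cubes satisfy the assumptions of Lemma 5. This settles $q=1$ and even $q$.

$2^0$. Let $d\ge2$ be even and $n\le2d$. Let $X'$ be the union of $A$ and the $(2d-1)$-skeleton of $X$. Consider the suspended problem of mapping $X'\times[-1,1]$ into $S^{d+1}$. Here the suspension of $\theta$ is prescribed on $A\times[-1,1]$, and the two poles are prescribed on $X'\times\{\pm1\}$.

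By Freudenthal's theorem, the inclusion of $S^d$ in the space of paths joining the poles of $S^{d+1}$ is $(2d-1)$-connected. So $\theta$ extends over $X'$ if and only if the suspended problem is solvable. This is a Borel condition by Lemma 5, since $d+1$ is odd. If $n<2d$, then $X'=X$ and we are done.

$3^0$. Let $n=2d$. Extendability over all finite subcomplexes of $X$ is also a Borel condition. We show that, together with extendability over $X'$, it gives extendability over $X$.

Call two $n$-simplices of $X$ not in $A$ adjacent if they share an $(n-1)$-face not in $A$. Call an $(n-1)$-face *free* if it is not in $A$ and belongs to only one $n$-simplex of $X$. Consider the components of the adjacency graph.

If a component is finite and has no free face, the frontier of the union of its simplices lies in $A$. On this union we use the extension provided for a finite subcomplex.

On any other component, every $n$-cochain is the coboundary of a cochain carried by the $(n-1)$-faces not in $A$. To see this, take a rooted spanning tree. If the component is finite, root it at a simplex with a free face and move the values from the leaves to that face. If it is infinite, clear the finite branches from their leaves. Then, working outward from the root, pass the remainder at each vertex to one of its infinite branches.

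Thus the obstruction cochain, with values in $\pi_{n-1}(S^d)$, can be removed by changing the extension on those faces. □

**Proof of (b)** Here $d\ge2$ is even and $n\ge2d+1$.

$1^0$. The manifold $M=(S^d\times S^d)\#(S^d\times S^d)$ embeds smoothly in $\mathbb R^{2d+1}\subset\mathbb R^n$. Up to homotopy, it is a wedge of four $d$-spheres with a $2d$-cell attached by the sum of Whitehead products $[\iota_1,\iota_2]+[\iota_3,\iota_4]$. For even $d$, the class $[\iota,\iota]\in\pi_{2d-1}(S^d)$ has infinite order. Hence $v_1,\dots,v_4$ are the degrees of some map $M\to S^d$ on the four spheres if and only if

$$v_1v_2+v_3v_4=0 .$$

Take $N$, $E_0$, $E_1$ from Lemma 6. In the shell $1/2<\|x\|<1$ place disjoint copies $M_1,\dots,M_N$ of $M$, each touching a fixed open ray from $0$ at exactly one point. Let $\Pi$ be the union of the ray and all the sets $2^{-k}M_i$, $k\in\mathbb Z$. A continuous map $\Pi\to S^d$ has a vector of degrees $v^k\in G_N$ at each level $k$, and every sequence in $G_N$ occurs in this way.

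The quotient $H=(\mathbb R^n\setminus\{0\})/(x\sim2x)$ is a compact manifold. The image of $\Pi$ in $H$ is a circle with $N$ manifolds attached at points, so it is a neighbourhood retract. Shrinking the neighbourhood and lifting, we get an open set $U=2U\subset\mathbb R^n\setminus\{0\}$ that contains $\Pi$ and retracts onto it.

$2^0$. Consider an equation of $E_0$ or $E_1$, written as a linear form in $(v,v')$ equal to a constant $b$. Form the combination, in $\pi_d(\Pi)$, of the spheres at levels $0$ and $1$ with the coefficients of this form. A map $\Pi\to S^d$ has degree $b$ on this combination exactly when $(v^0,v^1)$ solves the equation.

Since $2d<n$, general position deforms these finitely many maps $S^d\to\Pi$, inside $U$, into smooth embeddings whose projections to $H$ are disjoint embeddings. Choose thin open tubular neighbourhoods of the embedded spheres in $U$. We may take all these tubes, and all their dyadic copies, to be pairwise disjoint.

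In each tube, compose the projection onto its sphere with a smooth map to $S^d$ of the corresponding degree $b$. Multiply by a smooth nonnegative function that has compact support in the tube and is positive on the sphere. For $i=0,1$, let $h^i$ be the sum of these maps over the equations of $E_i$. For $a\in\{0,1\}^{\mathbb N}$ define $\Phi_a=(F,h_a)$ by

$$F(x)=-\kappa\operatorname{dist}(x,\mathbb R^n\setminus U)\,e,\qquad h_a(x)=\kappa\sum_{k\ge0}2^{-k}h^{a_k}(2^kx).$$

The summands have disjoint supports and uniformly bounded derivatives. So for a small fixed $\kappa>0$, the map $a\mapsto\Phi_a$ is continuous into $\mathcal P$. The function $\varphi$ is a negative multiple of $\operatorname{dist}(x,\mathbb R^n\setminus U)$.

$3^0$. Suppose that $\Phi_a\in\mathcal S$. By compactness and dyadic invariance, for small $\varepsilon$ the set $X_\varepsilon$ contains $\Pi$ and all dyadic copies of the deformations used in $2^0$. Likewise $A_\varepsilon$ contains the level $k$ copies of the spheres belonging to $E_{a_k}$, for all $k\ge0$.

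Lemma 4 provides an extension as in $\mathbb E(\varepsilon)$. For large $k$, its degree vectors $v^k$ on $\Pi$ lie in $G_N$, and $(v^k,v^{k+1})$ solves $E_{a_k}$. So (6) holds.

$4^0$. Conversely, let (6) hold. Choose a map $\Pi\to S^d$ with degree vectors $v^k$ for $k\ge k_0$, and compose it with the retraction to get $\zeta:U\to S^d$. For $k\ge k_0$, the map $\zeta$ has the prescribed degree on each level $k$ sphere belonging to $E_{a_k}$.

Near $0$, the set $\{h_a\ne0\}$ lies in the disjoint tubes around these spheres. Hence $\zeta$ is homotopic to $h_a/\|h_a\|$ on it. This gives $\mathbb E(\|x\|^2)$. By Lemma 4, $\Phi_a$ belongs to every first-order necessary condition.

$5^0$. Let $\mathcal N$ be a first-order necessary condition with $\mathcal N\subset\mathcal S$. By $3^0$, $4^0$ and Lemma 6, its preimage under the continuous map $T\mapsto\Phi_{a(T)}$ is the set of trees with an infinite branch. Hence $\mathcal N$ is neither Borel nor coanalytic. □

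The smallest case of (b) has one objective, five variables and three equality constraints.

## References

[1] A. A. Agrachev, A. Lerario: *Systems of quadratic inequalities.* Proc. London Math. Soc. 105 (2012), 622–660.

[2] A. A. Agrachev, A. V. Sarychev: *Abnormal sub-Riemannian geodesics: Morse index and rigidity.* Ann. Inst. H. Poincaré Anal. Non Linéaire 13 (1996), 635–690.

[3] A. V. Arutyunov: *Optimality conditions: abnormal and degenerate problems.* Kluwer, Dordrecht, 2000.

[4] M. Bachir, R. Lyu: *Multiplier rules for Dini-derivatives in a topological vector space.* arXiv:2305.06765.

[5] J. Bergfalk, M. Lupini, A. Panagiotopoulos: *The definable content of homological invariants II: Čech cohomology and homotopy classification.* arXiv:2210.11098.

[6] G. E. Bredon: *Sheaf theory.* 2nd ed., Springer, New York, 1997.

[7] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek, U. Wagner: *Extendability of continuous maps is undecidable.* Discrete Comput. Geom. 51 (2014), 24–66.

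[8] F. H. Clarke: *A new approach to Lagrange multipliers.* Math. Oper. Res. 1 (1976), 165–174.

[9] P. Franek, M. Krčál: *Robust satisfiability of systems of equations.* J. ACM 62 (2015); arXiv:1402.0858.

[10] I. Ginchev, A. Guerraggio, M. Rocca: *First-order conditions for $C^{0,1}$ constrained vector optimization.* Working paper 2003/19, Facoltà di Economia, Università dell'Insubria, 2003.

[11] I. Ginchev, A. Guerraggio, M. Rocca: *Second-order conditions in $C^{1,1}$ constrained vector optimization.* Math. Program. 104 (2005), 389–405.

[12] I. Ginchev, A. Guerraggio, M. Rocca: *Locally Lipschitz vector optimization with inequality and equality constraints.* Appl. Math. 55 (2010), 77–88.

[13] H. Halkin: *Implicit functions and optimization problems without continuous differentiability of the data.* SIAM J. Control 12 (1974), 229–236.

[14] A. D. Ioffe: *A Lagrange multiplier rule with small convex-valued subdifferentials for nonsmooth problems of mathematical programming involving equality and nonfunctional constraints.* Math. Program. 58 (1993), 137–145.

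[15] B. Iversen: *Cohomology of sheaves.* Springer, Berlin, 1986.

[16] A. S. Kechris: *Classical descriptive set theory.* Springer, New York, 1995.

[17] Yu. V. Matiyasevich: *Hilbert's tenth problem.* MIT Press, Cambridge, 1993.

[18] P. Michel, J.-P. Penot: *Calcul sous-différentiel pour des fonctions lipschitziennes et non lipschitziennes.* C. R. Acad. Sci. Paris 298 (1984), 269–272.

[19] B. S. Mordukhovich: *Variational analysis and generalized differentiation I, II.* Springer, Berlin, 2006.

[20] J.-P. Serre: *Homologie singulière des espaces fibrés. Applications.* Ann. of Math. 54 (1951), 425–505.

[21] E. G. Sklyarenko: *Some applications of the theory of sheaves in general topology.* Russian Math. Surveys 19 No. 6 (1964), 41–62.

[22] J. S. Treiman: *Lagrange multipliers for nonconvex generalized gradients with equality, inequality, and set constraints.* SIAM J. Control Optim. 37 (1999), 1313–1329.

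[23] L. Vokřínek: *Decidability of the extension problem for maps into odd-dimensional spheres.* Discrete Comput. Geom. 57 (2017), 1–11.

[24] N. Vichery: *Homological differential calculus.* Preprint, 2013.

[25] G. W. Whitehead: *Elements of homotopy theory.* Springer, New York, 1978.
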